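# MPC of the SEIR Model without Terminal Ingredients: A Short Proof and a Correction of the Relaxed Lyapunov Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esterhuizen, Sauerteig, Streif and Worthmann study model predictive control (MPC) of the SEIR model with an infection cap, a quadratic stage cost and no terminal ingredients. Their main theorem states that, for a long enough horizon, a relaxed Lyapunov inequality holds on a subset $\mathcal A'$ of the admissible set. We give a short, self-contained argument based on the scalar $E+I$. It proves the statement on all of $\mathcal A'$ if the input is not penalised or the basic reproduction number is below one. For all other parameters it proves the statement outside an arbitrarily small neighbourhood of one equilibrium, and we show that the unrestricted statement is then false. Recursive feasibility and convergence to a disease-free equilibrium still hold from all of $\mathcal A'$, for all parameters, once the horizon exceeds an explicit bound.

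## 1. Introduction

The SEIR model divides a population into susceptible, exposed, infectious and removed individuals [4]. Distancing and quarantine enter it as bounded inputs, and hospital capacity as a state constraint. MPC handles such constraints by repeatedly solving a finite-horizon optimal control problem (OCP). If the OCP has no terminal cost or constraint, feasibility and convergence of the closed loop must come from the length of the horizon.

A standard method is to cut the optimal trajectory at a time when the stage cost is small and to append a cheap continuation. See Grimm et al. [5], Boccia et al. [6] for state constraints, and [3] for continuous time. The recent paper [7] instead adds a weighted tail to a positive definite cost. For epidemics, the papers [2, 8] use terminal sets, while [9] uses economic MPC and turnpike behaviour.

The closest work is [1], whose Theorem 1 asserts a relaxed Lyapunov inequality for the SEIR model on a set $\mathcal A'$. The argument given there is the only earlier one we know. It combines an invariant box and a linear comparison system from [2], a steering construction with several phases, and estimates imported from [3].

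This paper replaces those steps by scalar estimates for $z=E+I$, and determines exactly when the assertion is true. Let $\lambda\in(0,1]$ be the weight of the state in the cost, and let $\beta_{\rm nom},\gamma_{\rm nom}$ be the nominal contact and removal rates.

- If $\lambda=1$ or $\gamma_{\rm nom}>\beta_{\rm nom}$, we prove [1, Thm. 1] as stated (Theorem 1).
- Otherwise we prove it outside any neighbourhood of the point $(\gamma_{\rm nom}/\beta_{\rm nom},0,0)$, with a horizon depending on the neighbourhood (Theorem 1). This is less than [1] states, but **for these parameters the statement on all of $\mathcal A'$ is false** (Proposition 2).
- For all parameters, one explicit horizon gives recursive feasibility and convergence to a disease-free equilibrium from all of $\mathcal A'$ (Theorem 2).

The simplification comes from one observation. The integral of $z$ is bounded independently of the input, so on a long horizon $z$ must spend a long time decreasing. At one of those times the stage cost is small. If $z$ decreases at small cost, then an input with no cost at all is safe from that time on.

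Several ingredients are borrowed. The cutting argument is that of [5, 6]. Identity (2) and the integral bounds (3) are essentially those of [2, Rem. 2 and proof of Lem. 3], and the lower bound (5) follows [1]. Holding $E+I$ constant is one phase of the construction in [2, Lem. 4], and similar arcs occur in optimal SIR control [10]. That quadratic costs can be unsuitable for MPC without terminal ingredients is known from another system [11]. Our proofs do not invoke any result of these papers.

Section 2 introduces the model and the sets. Section 3 describes the controller and proves the two theorems. Section 4 gives the counterexample, and Section 5 concludes.

## 2. The Constrained Model and the Relevant Sets

We first fix the setting of [1] and record two elementary facts about $E+I$.

### 2.1. The constrained SEIR model

The state $x=(S,E,I)$ and the measurable input $u=(\beta,\gamma)$ satisfy
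$$
\dot S=-\beta SI,\qquad \dot E=\beta SI-\eta E,\qquad \dot I=\eta E-\gamma I, \tag{1}
$$
with $u(t)\in\mathbb U:=[\beta_{\min},\beta_{\rm nom}]\times[\gamma_{\rm nom},\gamma_{\max}]$. Here $\eta>0$, $0<\beta_{\min}<\beta_{\rm nom}$ and $0<\gamma_{\rm nom}<\gamma_{\max}$. The simplex $\Pi:=\{x\in\mathbb R^3_{\ge0}:S+E+I\le1\}$ is forward invariant, and $S$ is nonincreasing. The state constraint set is
$$
\mathbb X:=\{x\in\Pi:I\le I_{\max}\},\qquad 0<I_{\max}\le1 .
$$
A superscript $0$ marks an initial value.

Put $z:=E+I\in[0,1]$. Along every trajectory,
$$
\dot z=(\beta S-\gamma)I,\qquad\text{so}\qquad -\gamma_{\max}z\le\dot z\le\beta_{\rm nom}z. \tag{2}
$$
Integrating $\frac{d}{dt}(S+E)=-\eta E$ and $\frac{d}{dt}(S+E+I)=-\gamma I$ gives, for every input,
$$
\int_0^\infty\eta E\,dt\le1,\qquad\int_0^\infty\gamma I\,dt\le1,\qquad\int_0^\infty z\,dt\le c:=\frac1\eta+\frac1{\gamma_{\rm nom}}. \tag{3}
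$$

### 2.2. Admissible states and equilibria

Define the thresholds
$$
\bar S:=\frac{\gamma_{\rm nom}}{\beta_{\rm nom}}<\hat S:=\frac{\gamma_{\max}}{\beta_{\min}} .
$$
By (2), no input can increase $z$ while $S\le\bar S$, and no input can decrease it while $S\ge\hat S$. The disease-free equilibria are the points $(S,0,0)\in\Pi$. Those with $S\le\bar S$ form the set $\mathcal E_{\rm nom}$. We write $\bar x:=(\bar S,0,0)$.

For $T\in(0,\infty]$, let $\mathcal U_T(x^0)$ be the set of inputs that keep the trajectory from $x^0$ in $\mathbb X$ up to time $T$. The admissible set is $\mathcal A:=\{x^0\in\mathbb X:\mathcal U_\infty(x^0)\neq\emptyset\}$. For a fixed $\varepsilon\in(0,1]$, the set considered in [1] is
$$
\mathcal A':=\{x\in\mathcal A:\ I>\varepsilon\ \text{ or }\ S<\bar S\}. \tag{4}
$$

## 3. MPC without Terminal Cost or Constraint

We state the OCP and the MPC scheme, prove the Lyapunov inequality, and then turn to the closed loop.

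### 3.1. The optimal control problem

Let $u_{\rm nom}:=(\beta_{\rm nom},\gamma_{\rm nom})$ and $\lambda\in(0,1]$. The stage cost and the value function are
$$
\ell(x,u):=\lambda(E^2+I^2)+(1-\lambda)\|u-u_{\rm nom}\|^2,\qquad
V_T(x^0):=\inf_{u\in\mathcal U_T(x^0)}\int_0^T\ell(x(t),u(t))\,dt,
$$
with $\inf\emptyset=\infty$. As in [1], we assume that a feasible finite-horizon problem has a minimiser. Note that $V_T\le V_\infty$ and $z^2/2\le E^2+I^2\le z^2$.

The strongest intervention that incurs no input cost, which we call the *free input*, is
$$
u_f=(\beta_f,\gamma_f):=\begin{cases}u_{\rm nom},&\lambda<1,\\(\beta_{\min},\gamma_{\max}),&\lambda=1.\end{cases}
$$
Its threshold $S_f:=\gamma_f/\beta_f$ equals $\bar S$ in the first case and $\hat S$ in the second. For $0<r\le I_{\max}$, define
$$
\mathcal A_r:=\{x\in\mathcal A:\ z\ge r\ \text{ or }\ S\le(1-r)S_f\},\qquad
w(x):=z+\max\{S/S_f-1,\,0\}.
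$$

### 3.2. The MPC scheme

Fix a control horizon $\delta>0$ and a finite prediction horizon $T\ge\delta$.

**Algorithm 1.**

1. At the current state $x^0$, choose a minimiser $u^\star$ for $V_T(x^0)$, with trajectory $x^\star$.
2. Apply $u^\star$ on $[0,\delta)$.
3. Replace $x^0$ by $x^\star(\delta)$ and repeat.

The relaxed Lyapunov inequality is
$$
V_T(x^\star(\delta))\le V_T(x^0)-(1-\alpha)\int_0^\delta\ell(x^\star,u^\star)\,dt. \tag{L}
$$
Theorem 1 of [1] asserts that for every $\delta>0$ there are $T\in\delta\mathbb N$ and $\alpha\in(0,1)$ such that (L) holds for all $x^0\in\mathcal A'$.

By (2) we have $z(t)\ge z^0e^{-\gamma_{\max}t}$. Hence every input satisfies
$$
\int_0^\delta\ell\,dt\ge\kappa\,(z^0)^2,\qquad\kappa:=\tfrac12\lambda\delta e^{-2\gamma_{\max}\delta}. \tag{5}
$$

### 3.3. The relaxed Lyapunov inequality

The first lemma shows that the free input is safe and cheap wherever $w$ is small.

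**Lemma 1.** *Let $x^0\in\Pi$ satisfy $w(x^0)\le I_{\max}$. Then:*

*(a) $x^0\in\mathcal A$ and $V_\infty(x^0)\le c\,w(x^0)$.*

*(b) If also $S^0\le(1-r)S_f$ with $0<r\le1$, then $V_\infty(x^0)\le c\,(z^0)^2/r$.*

*Proof.* Apply $u_f$. Then $\dot z\le(S^0/S_f-1)\gamma_fI$, so (3) gives $I\le z\le w(x^0)\le I_{\max}$ at all times. Thus $u_f$ is feasible and $\ell\le z^2\le w(x^0)z$. Integrating with (3) proves (a).

In case (b) we have $w(x^0)=z^0$ and
$$
\dot z\le-r\gamma_fI,\qquad\dot E\le(1-r)\gamma_fI-\eta E .
$$
The first inequality gives $\int_0^\infty\gamma_fI\,dt\le z^0/r$. The second then gives $\int_0^\infty\eta E\,dt\le z^0+(1-r)z^0/r=z^0/r$. Hence $\int_0^\infty z\,dt\le cz^0/r$, and (b) follows from $\ell\le z^0z$. ∎

Next we bound the value function, using an input that is nominal whenever $z<r$.

**Proposition 1.** *For each $r\in(0,I_{\max}]$ there is $C>0$ such that $V_\infty(x^0)\le C(z^0)^2$ for all $x^0\in\mathcal A_r$.*

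*Proof.* Put $L:=\max_{u\in\mathbb U}\|u-u_{\rm nom}\|^2$ and $C:=c(1+L/r)/r^2$. If $z^0<r$, Lemma 1(b) applies.

If $z^0\ge r$, follow any input in $\mathcal U_\infty(x^0)$ until $t_0:=\inf\{t:z(t)<r\}$, which is finite by (3). Then $z(t_0)=r$. Also $S(t_0)\le\hat S$, since otherwise $z$ could not decrease just after $t_0$. From $t_0$ on, use the feedback
$$
\beta=\min\{\beta_{\rm nom},\gamma_{\max}/S\},\qquad\gamma=\max\{\gamma_{\rm nom},\beta S\},
$$
where $\gamma_{\max}/0:=\infty$. It is Lipschitz in $S$ and takes values in $\mathbb U$ for $S\le\hat S$. While $S\ge\bar S$ it gives $\gamma=\beta S$, so $z$ stays equal to $r$. For $S\le\bar S$ it equals $u_{\rm nom}$, and $z$ is nonincreasing.

The resulting input respects the cap, since $I\le z\le r$ after $t_0$, and it is nominal whenever $z<r$. Therefore $\ell\le(1+L/r)z$ at all times. By (3), $V_\infty(x^0)\le c(1+L/r)\le C(z^0)^2$. ∎

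The second lemma says that $z$ can decrease only at times when the stage cost controls $w$. We write $|\cdot|$ for Lebesgue measure.

**Lemma 2.** *Along any trajectory in $\Pi$, let $D$ be the set of times at which $S\le S_f$ or $\beta S\le\gamma$. Then*
$$
z(t)\ge z^0e^{-\gamma_{\max}|D\cap[0,t]|}\quad\text{for all }t,\qquad\qquad w\le K\sqrt{\ell}\quad\text{on }D,
$$
*where $K$ depends only on $\lambda$ and $\gamma_{\rm nom}$.*

*Proof.* By (2), $\dot z\ge-\gamma_{\max}\mathbf 1_Dz$, which gives the first bound.

We always have $z\le\sqrt{2\ell/\lambda}$, and this proves the second bound when $S\le S_f$. In the remaining case $S_f<S\le\gamma/\beta\le\hat S$. This forces $\lambda<1$, and
$$
\gamma_{\rm nom}(S/S_f-1)=\beta_{\rm nom}S-\gamma_{\rm nom}\le(\beta_{\rm nom}-\beta)S+(\gamma-\gamma_{\rm nom})\le\sqrt{2\ell/(1-\lambda)} .
$$
Adding the bounds for $z$ and $S/S_f-1$ completes the proof. ∎

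We can now prove the main result.

**Theorem 1.** *Let $\delta>0$, $\alpha\in(0,1)$ and $r\in(0,I_{\max}]$. There is $T_0$ such that (L) holds for every finite $T\ge T_0$, every $x^0\in\mathcal A_r$ and every minimiser $u^\star$. In particular, for all sufficiently large $T=N\delta$, inequality (L) holds*

*(i) on all of $\mathcal A'$, if $\lambda=1$ or $\gamma_{\rm nom}>\beta_{\rm nom}$;*

*(ii) on $\mathcal A'$ minus any prescribed neighbourhood of $\bar x$, for all parameters.*

*Proof.* Let $D\subseteq[0,T]$ be the set of Lemma 2 for $(x^\star,u^\star)$. If $z^0<r$, then $S^0\le S_f$ and $D=[0,T]$. If $z^0\ge r$, then Lemma 2 and (3) give $Tre^{-\gamma_{\max}|D|}\le c$. In both cases
$$
|D|\ge m(T):=\min\{T,\ \gamma_{\max}^{-1}\ln(rT/c)\}.
$$
Since $m(T)\to\infty$, we can choose $T_0$, independently of $x^0$, such that all $T\ge T_0$ satisfy $m(T)>\delta$ and
$$
\theta:=K\sqrt{\frac{C}{m(T)-\delta}}\le\min\Big\{I_{\max},\frac{\alpha\kappa r}{c}\Big\}.
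$$

By Proposition 1, the optimal cost is at most $C(z^0)^2$. So at some time $\tau\in D\cap[\delta,T]$ the stage cost is at most $C(z^0)^2/(m(T)-\delta)$. Lemma 2 gives $w(x^\star(\tau))\le\theta z^0\le I_{\max}$.

Now apply Lemma 1 at $x^\star(\tau)$. If $z^0\ge r$, part (a) bounds $V_\infty(x^\star(\tau))$ by $c\theta z^0$. If $z^0<r$, then $S^\star(\tau)\le(1-r)S_f$, and part (b) bounds it by $c\theta^2(z^0)^2/r$. Either way,
$$
V_\infty(x^\star(\tau))\le\frac{c\theta}{r}(z^0)^2\le\alpha\kappa(z^0)^2\le\alpha\int_0^\delta\ell(x^\star,u^\star)\,dt,
$$
where the last step is (5). Following $u^\star$ from time $\delta$ to time $\tau$, we obtain
$$
V_\infty(x^\star(\delta))\le\int_\delta^\tau\ell(x^\star,u^\star)\,dt+V_\infty(x^\star(\tau))\le V_T(x^0)-(1-\alpha)\int_0^\delta\ell(x^\star,u^\star)\,dt. \tag{6}
$$
Since $V_T\le V_\infty$, this proves (L).

Finally, for $r\le\min\{\varepsilon,I_{\max}\}$, definition (4) gives
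$$
\mathcal A'\setminus\mathcal A_r\subseteq\{x\in\Pi:\ z<r,\ (1-r)S_f<S<\bar S\}.
$$
In case (i) we have $S_f>\min\{\bar S,1\}$, so this set is empty for small $r$. In general $S_f\ge\bar S$, so for small $r$ it lies in any given neighbourhood of $\bar x$. ∎

**Remark 1.** Since $\bar x\notin\mathcal A'$, part (ii) covers every compact subset of $\mathcal A'$. It also covers the whole set $\{x\in\mathcal A:I>\varepsilon\}$.

### 3.4. Recursive feasibility and convergence

In [1], inequality (L) serves to establish feasibility and convergence of the closed loop. Both can be proved directly, without removing any states from $\mathcal A'$.

**Theorem 2.** *Let $\delta>0$, $r:=\min\{\varepsilon,I_{\max}\}$ and $\delta+c/r<T<\infty$. From every $x^0\in\mathcal A'$, Algorithm 1 is feasible at every step, and the closed loop converges to a point $(S_\infty,0,0)$ with $S_\infty\le S_f$. In particular, the limit lies in $\mathcal E_{\rm nom}$ if $\lambda<1$.*

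*Proof.* Every point of $\mathcal A'$ satisfies
$$
z\ge r\quad\text{or}\quad S\le\hat S. \tag{7}
$$
This property persists along every trajectory, because $S$ never increases and $z$ cannot decrease while $S>\hat S$.

Let $x^0\in\mathcal A$ satisfy (7). Its OCP is feasible. By (3) there is $\tau\in[\delta,T]$ with $z^\star(\tau)<r$, and hence $S^\star(\tau)\le\hat S$. From time $\tau$ on, the input $(\beta_{\min},\gamma_{\max})$ keeps $z<r\le I_{\max}$. Thus $x^\star(\delta)$ lies in $\mathcal A$ and satisfies (7). Recursive feasibility follows by induction.

Along the closed loop, $S$ is monotone and $z$ is Lipschitz and integrable. Hence $x(t)\to(S_\infty,0,0)$ for some $S_\infty$.

The total closed-loop cost is finite. Indeed, for large $k$ we have $z(k\delta)e^{\beta_{\rm nom}T}\le I_{\max}$. By (2), $u_{\rm nom}$ is then feasible for the $k$-th OCP, so
$$
\int_{k\delta}^{(k+1)\delta}\ell\,dt\le V_T(x(k\delta))\le Te^{2\beta_{\rm nom}T}z(k\delta)^2 .
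$$
These bounds are summable by (3), since $z\le1$ and $\delta z(k\delta)\le e^{\gamma_{\max}\delta}\int_{k\delta}^{(k+1)\delta}z\,dt$.

Suppose that $S_\infty>S_f$. Then $S^0>\bar S$, so $z^0>0$ by (4). Since $z\to0$, Lemma 2 applied to the closed loop gives $|D|=\infty$. It also gives $K\sqrt\ell\ge S_\infty/S_f-1>0$ on $D$. The total cost would be infinite, a contradiction. ∎

**Remark 2.** For $\lambda=1$ the limit need not lie in $\mathcal E_{\rm nom}$. Suppose $\bar S<S^0<\min\{1,\hat S\}$. Choose $r\le I_{\max}$ with $S^0\le(1-r)\hat S$, and take $T\ge T_0$ as in Theorem 1. For small $I^0$, the state $(S^0,0,I^0)$ lies in $\mathcal A_r$ by Lemma 1, and the sampled closed loop stays in $\mathcal A_r$ by (6). There $\kappa z^2\le V_T\le Cz^2$, and $V_T$ contracts by the factor $1-(1-\alpha)\kappa/C$ at each step. Hence $S^0-S_\infty\le\beta_{\rm nom}\int_0^\infty z\,dt=O(I^0)$. For small $I^0$ and $\varepsilon<I^0$, this is an initial state in $\mathcal A'$ with $S_\infty>\bar S$.

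## 4. A Counterexample at the Herd-Immunity Threshold

We now show that the neighbourhood in Theorem 1(ii) cannot be dropped for any parameters outside case (i).

**Proposition 2.** *Let $\lambda<1$ and $\gamma_{\rm nom}\le\beta_{\rm nom}$. Fix any $0<\delta\le T<\infty$ and $\alpha\in(0,1)$. For all sufficiently small $h>0$, the state*
$$
x^h:=(\bar S-2h,\,h,\,h)
$$
*belongs to $\mathcal A'$ and violates (L) for every minimiser. If $\eta\ne\gamma_{\rm nom}$, then even $V_T(x^\star(\delta))>V_T(x^h)$ for all sufficiently small $h$.*

*Proof.* Let $2h\le\min\{\bar S,I_{\max}\}$. Since $\bar S\le1$, we have $x^h\in\mathbb X$. Under every input, $S<\bar S$ and so $z\le2h$. Thus every input is feasible, and $x^h\in\mathcal A'$. Moreover, $S=\bar S+O(h)$ on $[0,T+\delta]$, uniformly in the input.

The rescaled vector $y^h:=(E,I)^\top/h$ satisfies $y^h(0)=(1,1)^\top$ and $\dot y^h=(A+B_h(t))y^h$, where
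$$
A=\begin{pmatrix}-\eta&\gamma_{\rm nom}\\ \eta&-\gamma_{\rm nom}\end{pmatrix},\qquad
B_h=\begin{pmatrix}0&\beta S-\gamma_{\rm nom}\\0&\gamma_{\rm nom}-\gamma\end{pmatrix}.
$$
Suppose the input satisfies
$$
\|u-u_{\rm nom}\|_{L^2(0,T+\delta)}=O(h). \tag{8}
$$
Then $\|B_h\|_{L^1(0,T+\delta)}=O(h)$. Grönwall's inequality gives $y^h=y+O(h)$ uniformly on $[0,T+\delta]$, where
$$
y(t):=e^{At}\binom11=\binom{1+d(t)}{1-d(t)},\qquad
d(t):=\frac{\gamma_{\rm nom}-\eta}{\gamma_{\rm nom}+\eta}\big(1-e^{-(\gamma_{\rm nom}+\eta)t}\big).
$$
The function $q:=\lambda\|y\|^2=2\lambda(1+d^2)$ is nondecreasing, and it is strictly increasing if $\eta\ne\gamma_{\rm nom}$.

We apply this to two inputs. The first is $u_{\rm nom}$, which gives
$$
V_T(x^h)\le h^2\int_0^Tq\,dt+O(h^3).
$$
The second is $u^\star$ on $[0,\delta)$, followed by a minimiser for $V_T(x^\star(\delta))$. Comparison with $u_{\rm nom}$ bounds both $V_T(x^h)$ and $V_T(x^\star(\delta))$ by $4Th^2$. As $\lambda<1$, this input therefore satisfies (8). Discarding its input cost gives
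$$
V_T(x^\star(\delta))\ge h^2\int_\delta^{T+\delta}q\,dt-O(h^3).
$$
Subtracting,
$$
V_T(x^\star(\delta))-V_T(x^h)\ge h^2\int_0^T\big(q(t+\delta)-q(t)\big)\,dt-O(h^3).
$$
The integral is nonnegative, and it is positive if $\eta\ne\gamma_{\rm nom}$. By (5), inequality (L) would require the left side to be at most $-4(1-\alpha)\kappa h^2$. Both claims follow for small $h$. ∎

The simulations in [1] use $\beta_{\rm nom}=0.44$, $\gamma_{\rm nom}=1/6.5$, $\eta=1/4.6$ and several values $\lambda<1$. For these parameters and every horizon, the value function therefore increases along the MPC step from some state of $\mathcal A'$. This is consistent with the convergence observed there, by Theorem 2.

**Remark 3.** The example also locates a faulty step in [1]. Proposition 1 there claims that $V_\infty/(E^2+I^2)$ is bounded on a box containing $x^h$ for small $h$. Its proof uses decay constants that are independent of the initial state. However, the comparison matrix depends on $S$ and tends to the singular matrix $A$ as $S\uparrow\bar S$. Indeed, the approximation above, applied to a minimiser for $x^h$, gives $\liminf_{h\to0}V_\infty(x^h)/h^2\ge2\lambda T$ for every $T$.

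## 5. Conclusions and Outlook

The statement of [1, Thm. 1], with $\mathcal A'$ as in (4), holds if and only if $\lambda=1$ or $\gamma_{\rm nom}>\beta_{\rm nom}$. In every other case it holds after removing an arbitrarily small neighbourhood of $\bar x$. One argument proves both positive results, for any prescribed $\alpha\in(0,1)$ and all sufficiently long horizons. Recursive feasibility and convergence to a disease-free equilibrium hold on all of $\mathcal A'$ once $T>\delta+c/\min\{\varepsilon,I_{\max}\}$.

The horizon $T_0$ of Theorem 1 is very conservative, because $m(T)$ grows only logarithmically. We have not determined how fast the shortest valid horizon grows as $r\to0$. Models with reinfection would need a different argument, since both (3) and the monotonicity of $S$ fail for them.

## References

[1] W. Esterhuizen, P. Sauerteig, S. Streif, K. Worthmann, MPC without terminal ingredients tailored to the SEIR compartmental epidemic model, arXiv:2403.09151 (2024).

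[2] P. Sauerteig, W. Esterhuizen, M. Wilson, T. K. S. Ritschel, K. Worthmann, S. Streif, Model predictive control tailored to epidemic models, arXiv:2111.06688 (2021).

[3] W. Esterhuizen, K. Worthmann, S. Streif, Recursive feasibility of continuous-time model predictive control without stabilising constraints, IEEE Control Syst. Lett. 5 (1) (2020) 265–270.

[4] H. W. Hethcote, The mathematics of infectious diseases, SIAM Rev. 42 (4) (2000) 599–653.

[5] G. Grimm, M. J. Messina, S. E. Tuna, A. R. Teel, Model predictive control: for want of a local control Lyapunov function, all is not lost, IEEE Trans. Automat. Control 50 (2005) 546–558.

[6] A. Boccia, L. Grüne, K. Worthmann, Stability and feasibility of state constrained MPC without stabilizing terminal constraints, Systems Control Lett. 72 (2014) 14–21.

[7] M. Perez, I. Sanchez, F. Fele, D. Limon, On the recursive feasibility and stability of MPC without terminal constraints, arXiv:2611.23017 (2026).

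[8] M. Talaei, A. Olshevsky, L. F. White, I. Ch. Paschalidis, Network epidemic control via model predictive control: extended version, arXiv:2604.13357 (2026).

[9] L. R. Melhani, L. Grüne, A. Sferlazza, D. Persano Adorno, F. D'Ippolito, A. Firenze, Optimal control of pandemic dynamics via model predictive control: a health-economic trade-off analysis, arXiv:2607.11306 (2026).

[10] F. Avram, L. Freddi, D. Goreac, Optimal control of a SIR epidemic with ICU constraints and target objectives, arXiv:2108.10589 (2021).

[11] M. A. Müller, K. Worthmann, Quadratic costs do not always work in MPC, Automatica 82 (2017) 269–277.
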